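# How Often Does an Approximate Bayesian Forecaster Beat the Exact One?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts built on approximate Bayesian computation (ABC) are compared with exact Bayesian forecasts, and with one another, through their scores over an expanding window. We determine how reliable that comparison is in smooth, correctly specified time series models. Four issues are treated: i) the probability that the approximate forecaster obtains the higher log score; ii) whether another rule separates the two forecasters better; iii) when they agree about the whole future; and iv) the probability that hold-out scores select the worse of two sets of summaries. If observations $n+1,\dots,N$ are scored, the probability in i) is an explicit function of the ratio $N/n$, up to a relative error that vanishes uniformly in the ratio. For fixed $n$ it is asymptotic to $c_nN^{-\gamma}(\log N)^{-1/2}$, where $\gamma=\frac14\sum_j(\mathrm{eff}_j^{-1/2}-1)$ and the $\mathrm{eff}_j$ are the relative efficiencies of ABC in its principal directions. No test has a smaller total error. In particular, holding out a fixed fraction of the sample never identifies the better forecaster consistently.

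*MSC2020 Subject Classification*: 62F15, 62M20, 62F12, 60F10

## 1 Introduction

Frazier, Maneesoonthorn, Martin and McCabe (2019), hereafter FMMM, study the predictive obtained by averaging a model's conditional density over an ABC posterior. They call the procedure approximate Bayesian forecasting (ABF). They show that approximate and exact one-step predictives merge, and argue heuristically that the exact one should have the higher expected score. They then compare average scores over expanding windows, and propose the same comparison as a way to choose summary statistics. Later work develops other predictive uses of ABC (Järvenpää and Corander, 2023) and tailors the summaries or the distance to forecast performance (Weerasinghe et al., 2025; Wang and Nott, 2026).

This paper asks how often such a comparison gives the wrong answer. Merging makes the question delicate, since each new observation carries less evidence about which forecaster is better. Our questions are: i) How likely is ABF to outscore the exact forecaster? ii) Can the two be told apart more quickly by other means? iii) When do they merge in the original sense of Blackwell and Dubins (1962), which concerns all future observations jointly? iv) How likely are hold-out scores to pick the worse summaries?

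We prove that evidence accumulates in the logarithm of the ratio of the final to the initial sample size, and we compute the error probability to relative error $o(1)$. The numbers can be extreme. With one parameter and a summary that is 80% efficient, a limiting error probability of 5% requires that ratio to exceed $10^{18}$.

Three lines of earlier work are closest. The first concerns the typical size of cumulative log loss. It includes prequential efficiency (Dawid, 1984; Skouras and Dawid, 1999), the variance-ratio formula for plug-in forecasts of Grünwald and de Rooij (2005), and the bounds of Ohn (2026) on the expected regret caused by approximating a posterior. The second gives nonstandard weak limits for out-of-sample comparisons with a fixed split ratio. This has been done for nested models (McCracken, 2007; Hansen and Timmermann, 2015), competing estimators (Hansen and Dumitrescu, 2022) and forecast combinations (Frazier et al., 2023). The third shows that cross-validation between parametric procedures needs a dominant validation sample (Shao, 1993; Yang, 2007).

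These results lead one to expect logarithmic regret, and inconsistency at a fixed split. They do not determine the probability of a wrong ranking once it is small. To our knowledge the exponent $\gamma$, the uniform formula of Theorem 1 and their optimality are new, even for independent data.

Section 2 sets out the framework. Section 3 answers the first three questions and applies the results to two examples of FMMM. Section 4 treats the choice of summaries, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2 Sequential Approximate Bayesian Forecasting

### 2.1 The two forecasters

Write $\mathbf y_t=(y_1,\dots,y_t)$. The model has parameter $\theta\in\Theta\subset\mathbb R^k$ and prior density $p(\theta)$. The data have law $\mathbb P=P_{\theta_0}$. Given a summary $\eta(\mathbf y_t)\in\mathbb R^d$ and a tolerance $\varepsilon_t$, accept/reject ABC with Euclidean distance targets

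$$p_\varepsilon(\theta|\eta(\mathbf y_t))\propto p(\theta)\,P_\theta\{|\eta(\mathbf z_t)-\eta(\mathbf y_t)|\le\varepsilon_t\},$$

where $\mathbf z_t$ is simulated from the model. We use the prior when this is undefined. The exact and approximate predictives are

$$p(y_{t+1}|\mathbf y_t)=\int p(y_{t+1}|\theta,\mathbf y_t)\,p(\theta|\mathbf y_t)\,d\theta,\qquad g(y_{t+1}|\mathbf y_t)=\int p(y_{t+1}|\theta,\mathbf y_t)\,p_\varepsilon(\theta|\eta(\mathbf y_t))\,d\theta .$$

Over a window expanding from $n$ to $N$, the exact forecaster's lead in log score is

$$D_{n,N}=\sum_{t=n}^{N-1}\log\frac{p(y_{t+1}|\mathbf y_t)}{g(y_{t+1}|\mathbf y_t)} .$$

We call the event $\{D_{n,N}\le0\}$ a *reversal*. Throughout,

$$\varepsilon_t\asymp t^{-a},\qquad \tfrac14<a<\tfrac23,\qquad a\ne\tfrac12\text{ if }d>k. \tag{1}$$

For $a>1/2$ the ABC posterior is asymptotically normal. For $a<1/2$ it is wider than the exact posterior by an unbounded factor (Frazier et al., 2018).

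### 2.2 Relative efficiencies

Let $\mathcal I$ be the Fisher information per observation. Let $b(\theta)$ be the limit of the summaries, $B$ its Jacobian at $\theta_0$, and $\Sigma$ the limiting covariance of $\sqrt t\,\eta(\mathbf y_t)$. Put

$$H=(B'B)^{-1}B'\quad(a\le\tfrac12),\qquad H=(B'\Sigma^{-1}B)^{-1}B'\Sigma^{-1}\quad(a>\tfrac12).$$

The ABC posterior mean has asymptotic covariance $V=H\Sigma H'$. Results of this kind are due to Li and Fearnhead (2018) and Frazier et al. (2018); Lemma 2 gives the stronger form needed here.

Let $\omega_1^2,\dots,\omega_k^2$ be the eigenvalues of $\mathcal IV$, with $\omega_j\ge1$. The relative efficiencies are $\mathrm{eff}_j=\omega_j^{-2}$. Define

$$\gamma=\frac14\sum_{j=1}^k(\omega_j-1),\qquad \kappa=\sum_{j=1}^k(\omega_j-\omega_j^{-1}).$$

Thus $\gamma=0$ exactly when the ABC posterior mean is efficient.

## 3 Telling the Forecasters Apart

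### 3.1 The probability of a reversal

For $L,\omega>0$ let

$$M_L(\omega)=\frac{2\sqrt\omega\;e^{-(\omega-1)L/4}}{\sqrt{(\omega+1)^2-(\omega-1)^2e^{-\omega L}}},\qquad 
\Psi(L)=\frac1\pi\int_0^\infty\prod_{j=1}^kM_L\Big(\sqrt{\omega_j^2+(\omega_j^2-1)x^2}\Big)\frac{dx}{1+x^2}.$$

When $\gamma>0$, the function $\Psi$ decreases from $1/2$ to $0$. Lemma 4 shows that, with $\Phi$ the standard normal distribution function,

$$\Psi(L)\ge\Phi\Big(-\tfrac12\sqrt{L\,(\operatorname{tr}\mathcal IV-k)}\Big),\qquad 
\Psi(L)\sim\sqrt{\frac{2}{\pi\kappa L}}\;e^{-\gamma L}\prod_{j=1}^k\frac{2\sqrt{\omega_j}}{1+\omega_j}\quad(L\to\infty). \tag{2}$$

**Theorem 1.** *Let Assumptions 1 and 2 in the Appendix hold, and let $\gamma>0$.*

*(i) There is $\delta>0$ such that, for every $c>1$, uniformly over all $N\ge cn$,*

$$\mathbb P(D_{n,N}\le0)=\Psi\big(\log(N/n)\big)\,\{1+O(n^{-\delta})\}.$$

*(ii) For every fixed $n\ge0$ there is $c_n\in(0,\infty)$ such that, as $N\to\infty$,*

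$$\mathbb P(D_{n,N}\le0)\sim c_n\,N^{-\gamma}(\log N)^{-1/2}.$$

Part (i) places no upper limit on $N$, so it covers ordinary hold-out designs and arbitrarily rare reversals together. The model, prior, summaries and tolerance affect the leading term only through the $\omega_j$. If the second half of the sample is held out, the reversal probability tends to $\Psi(\log2)>0$. Part (ii) shows that scoring every observation from the first gives only polynomial decay.

The proof rests on the following picture. In logarithmic time, the standardized gap between the two posterior means behaves like an Ornstein–Uhlenbeck process $Z$ that is independent of the likelihood score. Given $Z$, the lead is approximately $N(Q/2,Q)$, where $Q=\int_0^{\log(N/n)}|Z|^2$. A rare reversal combines unfavourable outcomes with an unusually small $Q$, and the balance between the two produces the square roots in $\gamma$. The main difficulty is that the Gaussian approximation can fail early in the window with a probability far larger than the one being computed. Appendix A.2 shows that these failures remain rare given a reversal.

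### 3.2 Other rules of comparison

Let $P$ and $G$ be the laws of $(y_1,y_2,\dots)$ obtained by chaining the exact and the approximate predictives. Suppose that $\mathbf y_n$ is drawn from $P$, and that the next $N-n$ observations follow the predictives of one of the two forecasters. An evaluator must say which, and names ABF with probability $\phi(\mathbf y_N)$. Comparison by any scoring rule is an example.

The likelihood ratio of the two hypotheses is $e^{-D_{n,N}}$. The sum of the two error probabilities is therefore $\int\mathrm{err}_\theta(\phi)\,p(\theta)\,d\theta$, where

$$\mathrm{err}_\theta(\phi)=\mathbb E_\theta\big[\phi+(1-\phi)e^{-D_{n,N}}\big].$$

**Theorem 2.** *Under the conditions of Theorem 1, $\mathrm{err}_{\theta_0}(\phi)$ is minimized by comparing log scores. The minimum is $2\Psi(\log(N/n))\{1+O(n^{-\delta})\}$ uniformly over $N\ge cn$. For fixed $n$ it is asymptotic to $2c_nN^{-\gamma}(\log N)^{-1/2}$.*

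The first sentence is the Neyman–Pearson argument, and the content lies in the value of the minimum. It identifies $\gamma$ as a local Chernoff information between the forecasters, per unit of logarithmic time. Another score may reduce one kind of error, but it cannot reduce their sum.

### 3.3 Merging over the whole future

**Theorem 3.** *Let Assumptions 1 and 2 hold at almost every $\theta_0$. Then, for almost every $\theta_0$ and $P_{\theta_0}$-almost surely,*

$$\sup_A\big|P(A|\mathbf y_n)-G(A|\mathbf y_n)\big|\longrightarrow\begin{cases}0&\text{if }\gamma(\theta_0)=0,\\ 1&\text{if }\gamma(\theta_0)>0,\end{cases}$$

*where $A$ ranges over all events determined by $(y_{n+1},y_{n+2},\dots)$.*

This is an ABC counterpart of the prequential efficiency results of Skouras and Dawid (1999). Whereas FMMM derive one-step merging from consistency, merging over the whole future requires efficiency. It does not require an accurate posterior. With $d=k$ efficient summaries and $1/4<a<1/2$, the ABC posterior is far too wide and the forecasters still merge.

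### 3.4 Illustrations

Table 1 evaluates $\gamma$ and the inequality in (2) for a single parameter.

| Relative efficiency | 0.10 | 0.25 | 0.50 | 0.80 |
|---|---|---|---|---|
| Exponent $\gamma$ | 0.54 | 0.25 | 0.10 | 0.03 |
| Reversal probability at $N=2n$ is at least | 0.10 | 0.23 | 0.33 | 0.41 |
| Ratio $N/n$ needed for 5% is at least | 3.3 | 36 | $5\times10^4$ | $6\times10^{18}$ |

*Table 1: Exponents, and lower bounds in the limit $n\to\infty$, for $k=1$.*

#### 3.4.1 Example: integer autoregression

FMMM forecast the Poisson INAR(1) model using the sample mean and three autocovariances. Appendix A.5 verifies our assumptions on any compact rectangle of thinning probabilities and arrival rates in $(0,1)\times(0,\infty)$. It also shows that $\gamma>0$ at every interior parameter value. Hence $P$ and $G$ are mutually singular, although FMMM report average scores that agree to two decimals.

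#### 3.4.2 Example: moving average

The assumptions also hold for the Gaussian MA(2) model, with the prior of FMMM and the autocovariances at lags $0,\dots,l$, for any $l\ge2$. Take $l=2$. Let $f(x)=\sigma^2|1+\theta_1e^{ix}+\theta_2e^{2ix}|^2$ and $u(x)=(1,\sqrt2\cos x,\sqrt2\cos2x)'$. By the formulas of Whittle and Bartlett, the $\omega_j^2$ are the eigenvalues of

$$\Big(\frac1{2\pi}\int_{-\pi}^\pi uu'f^{-2}\Big)\Big(\frac1{2\pi}\int_{-\pi}^\pi uu'f^{2}\Big).$$

At the values $(\theta_1,\theta_2)=(0.8,0.6)$ used by FMMM these are approximately $39.6$, $2.09$ and $1.03$, so $\gamma\approx1.44$. Their design has $N/n=2$, and numerical integration gives $\Psi(\log2)\approx0.06$. In the limit ABF wins about one such experiment in sixteen, despite an efficiency of 2.5% in one direction.

## 4 Selecting Summaries by Hold-out Scores

Consider two approximate forecasters with matrices $H_1$ and $H_2$. Let $\Sigma_{ij}$ be the limiting cross-covariances of their summaries, and put $V_{ij}=H_i\Sigma_{ij}H_j'$. By Lemmas 3 and 4, forecaster $i$ falls behind the exact one at rate $\frac12(\operatorname{tr}\mathcal IV_{ii}-k)$ per unit of logarithmic time. Suppose that the first is better, so that $\operatorname{tr}\mathcal IV_{11}<\operatorname{tr}\mathcal IV_{22}$. Let $\Delta_{n,N}$ be its lead over the second.

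Choose $k\times2k$ matrices with $A_iA_j'=\mathcal I^{1/2}V_{ij}\mathcal I^{1/2}-I$, which is possible by Lemma 3. Define

$$R=A_2'A_2-A_1'A_1,\qquad T=(A_2-A_1)'(A_2-A_1),\qquad \Omega(s)=I+4sR-4s^2T .$$

**Theorem 4.** *Let Assumption 1 hold, and let Assumption 2 hold for both sets of summaries. Let $n\to\infty$.*

*(i) If $N/n\to e^L\in(1,\infty)$, then $\mathbb P(\Delta_{n,N}\le0)$ has a limit in $(0,1)$. This limit tends to $1/2$ as $L\downarrow0$.*

*(ii) If $N/n\to\infty$ and $\log N=O(\log n)$, then $\mathbb P(\Delta_{n,N}\le0)=(N/n)^{-\gamma_{12}+o(1)}$, where*

$$\gamma_{12}=\max_{s>0:\ \Omega(s)\text{ positive definite}}\ \tfrac14\operatorname{tr}\{\Omega(s)^{1/2}-I\}>0.$$

If the first set of summaries is efficient, then $R=T$, the maximum is at $s=1/2$, and $\gamma_{12}$ is the exponent of Theorem 1. For scale, reserving 250 of 1750 observations, as FMMM do in their empirical study, gives $L\approx0.15$.

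## 5 Discussion

Under correct specification, close hold-out scores show that little forecast accuracy has been lost. The ranking of those scores is much less informative, and more data do not make it reliable unless the ratio $N/n$ grows.

Our results concern the ABC target itself, without Monte Carlo error, and tolerances in the range (1). We do not treat $a=1/2$ with $d>k$, where the limiting posterior mean is in general nonlinear in the summaries. Nor have we verified the assumptions for the stochastic volatility models of FMMM. Correct specification is essential. Under misspecification, different summaries can lead to different limiting predictives, whose scores may separate linearly in $N-n$. The case for selecting summaries by hold-out scores therefore rests mainly on their ability to detect that effect.

## Appendix A: Proofs

Under each $\theta$, let $y_t$ be a time-invariant function of $(e_t,e_{t-1},\dots)$, where the $e_t$ are i.i.d. Put $\mathcal E_t=\sigma(e_j:j\le t)$ and $\mathcal F_t=\sigma(\mathbf y_t)$.

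Call an $\mathcal E_t$-adapted sequence $X_t$ *regular* if there is a stationary sequence $X_t^\circ=F(e_t,e_{t-1},\dots)$ such that, for every $q\ge2$ and some $C_q<\infty$ and $\rho_q<1$,

$$\|X_0^\circ\|_q\le C_q,\qquad \|X_t-X_t^\circ\|_q+\|X_t^\circ-\mathbb E[X_t^\circ|e_1,\dots,e_t]\|_q\le C_q\rho_q^t .$$

Write $\ell_t(\theta)=\log p(y_t|\theta,\mathbf y_{t-1})$, $s_t=\nabla\ell_t(\theta_0)$ and $S_t=s_1+\dots+s_t$.

**Assumption 1.** The set $\Theta$ is compact and convex, $\theta_0$ is interior, and the prior density is positive and Lipschitz. The conditional densities are positive and $C^4$ in $\theta$, and $\int p(y|\theta,\mathbf y_t)\,dy=1$ can be differentiated three times under the integral. Under $\mathbb P$:

1. $s_t$, $\nabla^2\ell_t(\theta_0)$ and each $\ell_t(\theta)$ are regular.
2. $\mathbb E\ell_0^\circ(\theta)$ is uniquely maximized at $\theta_0$, and $\mathcal I=\mathbb Es_0^\circ s_0^{\circ\prime}$ is positive definite.
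3. The derivatives of $\ell_t$ of orders one to four are bounded on $\Theta$ by a regular sequence $K_t\ge1$.
4. $\sup_t\mathbb E\exp[c\sup_\theta\{\ell_t(\theta)-\ell_t(\theta_0)\}]<\infty$ for some $c>0$.

**Assumption 2.** The tolerance satisfies (1). Under $P_\theta$,

$$\eta(\mathbf y_t)=b(\theta)+t^{-1}\sum_{j\le t}\psi_j(\theta)+O(t^{-1})\quad\text{in every }L^q,$$

where $\psi_j(\theta)$ is stationary, centred and regular, and all constants are uniform in $\theta$. The map $b$ is $C^2$ and injective, and $B$ has rank $k$. The long-run covariance $\Sigma(\theta)$ of $\psi_j(\theta)$ is Lipschitz near $\theta_0$, and $\Sigma=\Sigma(\theta_0)$ is positive definite.

After a linear change of parameter we take $\mathcal I=I$. We write $O(t^{-\infty})$ for a quantity that is $O(t^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-\infty})$. We write $X_t\prec t^{\beta}$ if $|X_t|\le t^{\beta+\epsilon}$ w.o.p. for every $\epsilon>0$. This follows from the corresponding bounds in all $L^q$, and it implies them when $X_t$ is bounded in every $L^q$. Constants $c$, $C$ and $\delta>0$ may change from line to line.

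### A.1 Lemmas

**Lemma 1.** *Sums and products of regular sequences are regular. Let $X_t$ be regular, with $\mathbb EX_0^\circ=0$ and long-run covariance $\Gamma$.*

*(a) $X_t^\circ=d_t+\beta_{t-1}-\beta_t$, where $d_t$ and $\beta_t$ are stationary with all moments, and $d_t$ is an $\mathcal E_t$-martingale difference with covariance $\Gamma$. Sums of $m$ consecutive $X_t$ are $O(\sqrt m)$ in every $L^q$.*

*(b) There is an $N(0,m\Gamma)$ vector $\mathsf N_m$, a function of $e_1,\dots,e_m$ and an independent uniform variable, with $\sum_{t\le m}X_t^\circ-\mathsf N_m\prec m^{1/3}$. The bound is uniform given the regularity constants and a lower bound on the nonzero eigenvalues of $\Gamma$.*

**Proof.** The first claim follows from Hölder's inequality. Part (a) is the decomposition of Gordin (1969), with $\beta_t=\sum_{j\ge1}\mathbb E[X^\circ_{t+j}|\mathcal E_t]$, followed by Burkholder's inequality.

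For (b), components in the kernel of $\Gamma$ telescope by (a), so we may assume $\Gamma$ is invertible. Form $J=\lfloor m/p\rfloor$ blocks of length $p=\lfloor m^{2/3}\rfloor$. Let $Y_i$ be the conditional expectation of the $i$th block sum given that block's innovations. The $Y_i$ are i.i.d. and differ from the block sums by $O(1)$ in $L^q$. Hence

$$\Big\|\sum_{t\le m}X_t^\circ-\sum_iY_i\Big\|_q\le C(J+\sqrt p),\qquad \|Y_i\|_q\le C\sqrt p,\qquad \operatorname{Var}Y_i=p\Gamma+O(\sqrt p).$$

Theorem 1 of Bonis (2020) states that a normalized sum of $J$ i.i.d. standardized vectors is within $CJ^{-1/2}$ of the standard normal law in the Wasserstein distance of order $q\ge2$. Here $C$ depends only on $q$, the dimension and the moment of order $q+2$. So $\sum Y_i$ can be coupled within $C\sqrt p$ of a Gaussian vector, and correcting its covariance to $m\Gamma$ costs $O(m^{1/6})$.

The total error in $L^q$ is at most $C_qm^{1/3}$. Letting $q=q(m)\to\infty$ so slowly that $C_{q(m)}\le\log m$ for large $m$ gives a single coupling for all $q$. ∎

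**Lemma 2.** *Let $\Pi_t$ be either the exact posterior, with $\nu_t=S_t/t$, or the ABC posterior, with $\nu_t=H\{\eta(\mathbf y_t)-b(\theta_0)\}$. For some $\delta>0$ and every $A$,*

$$\Pi_t\{|\theta-\theta_0|>t^{-1/4-\delta}\}\prec t^{-A},\qquad \int(\theta-\theta_0)\,d\Pi_t-\nu_t\prec t^{-1/2-\delta}.$$

*Moreover, $\Lambda_t:=p(\mathbf y_t)/p(\mathbf y_t|\theta_0)\ge ct^{-k/2}\exp(|S_t|^2/2t)$ w.o.p.*

**Proof.** Put $h=\sqrt t(\theta-\theta_0)$, and let $\epsilon>0$ be small.

*Exact posterior.* Let $u=S_t/\sqrt t$. The following statements hold w.o.p. by Lemma 1(a). We have $\sum_{j\le t}K_j\le Ct$ and $|u|\le t^\epsilon$. By a finite net, the log likelihood ratio is at most $-ct$ outside any fixed neighbourhood of $\theta_0$. Inside a small neighbourhood it equals $h'u-|h|^2/2$, with error at most

$$t^{\epsilon-1/2}|h|^2+Ct^{-1/2}|h|^3\le|h|^2/4 .$$

So the region $|h|>t^{2\epsilon}$ contributes $O(t^{-\infty})$. On its complement, prior times likelihood ratio is $p(\theta_0)e^{h'u-|h|^2/2}\{1+O(t^{6\epsilon-1/2})\}$. Integration gives all three claims.

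*ABC posterior: reduction to a Gaussian model.* Now let $u=\sqrt t\{\eta(\mathbf y_t)-b(\theta_0)\}$. For any $A$, Lemma 1(b) gives $|u|\le C_A\sqrt{\log t}$ outside an event of probability $O(t^{-A})$. Fix such a $u$. Put

$$r=\sqrt t\,\varepsilon_t,\qquad \bar r=t^\epsilon(1+r),\qquad \tau=t^\epsilon(t^{-1/6}+\bar r^{\,2}t^{-1/2}).$$

By (1), $\tau/r$ tends to zero at a polynomial rate. Let $\alpha(h)$ be the acceptance probability, and let $\alpha_x(h)=\Pr(|Bh+\mathsf N-u|\le x)$ with $\mathsf N\sim N(0,\Sigma)$.

Assumption 2 implies $|b(\theta)-b(\theta_0)|\ge c|\theta-\theta_0|$. Together with Lemma 1(a), this shows that $(1+|h|)\alpha$ has integral $O(t^{-\infty})$ over $|h|>\bar r$. The same holds for $(1+|h|)\alpha_r$. For $|h|\le\bar r$, Lemma 1(b) and the smoothness of $b$ and $\Sigma$ couple $\sqrt t\{\eta(\mathbf z_t)-b(\theta_0)\}$ within $\tau$ of $Bh+\mathsf N$ w.o.p. Hence, uniformly on that ball,

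$$\alpha_{r-\tau}-O(t^{-\infty})\le\alpha\le\alpha_{r+\tau}+O(t^{-\infty}).$$

With $\varphi_\Sigma$ the density of $\mathsf N$, put

$$J(x)=\int\alpha_x(h)\,dh=\int_{|v|\le x}\int\varphi_\Sigma(u+v-Bh)\,dh\,dv .$$

The inner integral lies between $ce^{-C|u+v|^2}$ and $C$, so $t^{-C}\le J(r/2)\le J(2r)\le t^C$. Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\log J$ is concave. Comparing slopes gives

$$\log J(r+\tau)-\log J(r-\tau)\le C(\tau/r)\log t .$$

Therefore $\int_{|h|\le\bar r}|\alpha-\alpha_r|\le CJ(r)(\tau/r)\log t$. On this ball the prior is constant up to a factor $1+O(\bar r/\sqrt t)$.

It follows that the ABC posterior gives mass $O(t^{-\infty})$ to $|h|>\bar r$. This is the first claim, because $a>1/4$. It also follows that the ABC mean of $h$ differs from the mean $\bar h$ of $\alpha_r/J(r)$ by at most

$$C\bar r\{(\tau/r)\log t+\bar r/\sqrt t\}\le t^{5\epsilon}\big(t^{-1/6}+t^{a-2/3}+t^{1/2-2a}\big)\le t^{-\delta}.$$

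*ABC posterior: the Gaussian mean.* The density $\alpha_r/J(r)$ is the $h$-marginal of the law proportional to $\varphi_\Sigma(\mathsf N)\mathbf 1\{|v|\le r\}$, where $v=Bh+\mathsf N-u$. Given $v$, the mean of $h$ is $(B'\Sigma^{-1}B)^{-1}B'\Sigma^{-1}(u+v)$. For $a>1/2$ this gives $\bar h=Hu+O(r)$. For $d=k$, $v$ is uniform on a ball, so $\bar h=Hu$ exactly.

For $a<1/2$, condition on $\mathsf N$ instead. Then $h$ is uniform on an ellipsoid centred at $H(u-\mathsf N)$. Its volume is proportional to

$$\big(1-r^{-2}|(I-BH)(u-\mathsf N)|^2\big)_+^{k/2}=1+O(r^{-2}|u-\mathsf N|^2).$$

Thus $\bar h=Hu+O(r^{-2}\log t)$. In every case $\bar h=Hu+O(t^{-\delta})$, with $\delta$ independent of $A$. ∎

**Lemma 3.** *On an extension of the probability space there are independent Brownian motions $W$ and $U$, with covariances $I$ and $V-I$, such that*

$$\sup_{N\ge n}|D_{n,N}-\mathcal D_{n,N}|\prec n^{-\delta},\qquad \mathcal D_{n,N}:=\frac12\int_n^N\frac{|U_t|^2}{t^2}\,dt-\int_n^N\frac{U_t'}{t}\Big(dW_t-\frac{W_t}{t}\,dt\Big).$$

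*With $\Lambda_t^*=t^{-k/2}\exp(|W_t|^2/2t)$, we have $\Lambda_t\ge c\Lambda_t^*$ w.o.p. If $m$ is a twelfth power, the increments of $(W,U)$ after $m$ are independent of $\mathcal H_m=\sigma(\mathcal E_m,(W_t,U_t)_{t\le m})$. Two sets of summaries can be treated jointly, with one $W$ independent of $(U^{(1)},U^{(2)})$ and with cross-covariances $V_{ij}-I$.*

**Proof.** *Step 1: expanding the log score.* Take either posterior in Lemma 2. Expand $e^{\ell_{t+1}(\theta)-\ell_{t+1}(\theta_0)}$ to third order at $\theta_0$. Its nonconstant coefficients are bounded by $CK_{t+1}^3$ and have mean zero given $\mathcal F_t$.

On $|\theta-\theta_0|\le t^{-1/4-\delta}$ the remainder is $\prec t^{-1-4\delta}$. Elsewhere, for any $A$, Assumption 1(3)–(4) bound it by $t^{C_A}$ with probability $1-O(t^{-A})$, so its posterior integral is negligible by Lemma 2. Integrating gives

$$\int e^{\ell_{t+1}(\theta)-\ell_{t+1}(\theta_0)}d\Pi_t=1+s_{t+1}'\nu_t+\mu_{t+1}+r_{t+1},$$

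where $r_{t+1}\prec t^{-1-\delta}$, and $\mu_{t+1}\prec t^{-1/2-\delta}$ is an $\mathcal F_t$-martingale difference that is bounded in every $L^q$. The logarithm is $s_{t+1}'\nu_t-\frac12(s_{t+1}'\nu_t)^2+\mu_{t+1}$, with error $\prec t^{-1-\delta}$. By the Burkholder and Doob inequalities, $\sup_N|\sum_{t=n}^N\mu_{t+1}|\prec n^{-\delta}$.

Next apply Lemma 1(a) to $s_ts_t'-I$. In every $L^q$ we have $\nu_t=O(t^{-1/2})$ and $\nu_{t+1}-\nu_t=O(t^{-1})$. Using the same inequalities for the martingale part, and summation by parts for the rest,

$$\sup_N\Big|\sum_{t=n}^N\nu_t'(s_{t+1}s_{t+1}'-I)\nu_t\Big|\prec n^{-1/2}.$$

Now subtract the expansions for the two posteriors. With $\hat U_t=tH\{\eta(\mathbf y_t)-b(\theta_0)\}-S_t$,

$$D_{n,N}=\sum_{t=n}^{N-1}\Big\{\frac{|\hat U_t|^2/2+\hat U_t'S_t}{t^2}-\frac{\hat U_t's_{t+1}}t\Big\} \tag{3}$$

up to an error $\prec n^{-\delta}$, uniformly in $N$.

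*Step 2: covariances.* Up to $O(1)$ in every $L^q$, $(S_t,\hat U_t)$ is a partial sum of the regular sequence $(s_j^\circ,H\psi_j-s_j^\circ)$. The proof of Lemma 2 establishes local asymptotic normality. It also shows that $\sqrt t\{\eta-b(\theta_0)\}$ converges to $N(Bh,\Sigma)$ under $\theta_0+h/\sqrt t$. By Le Cam's third lemma, the long-run cross-covariance of $\psi$ and $s$ is therefore $B$. Since $HB=I$, the sequence above has long-run covariance $\operatorname{diag}(I,V-I)$. Two sets of summaries are handled by stacking them.

*Step 3: coupling.* Let $t_i=i^{12}$. Apply Lemma 1(b) independently on each block $(t_i,t_{i+1}]$, and interpolate with independent Brownian bridges. This defines $(W,U)$ with the stated independence properties. The error on block $i$ is $\prec i^4$, and the accumulated error at $t_i$ is $\prec i^5$. Blocks have length $O(i^{11})$, so $S_t-W_t\prec t^{11/24}$ for all $t$. The bound on $\Lambda_t$ now follows from Lemma 2.

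In (3), freeze $(S_t,\hat U_t)/t$ at its value at the start of the current block. This changes it by $O(t^{-1/2-1/24})$ in every $L^q$. The sum changes by $\prec n^{-1/24}$, uniformly in $N$: use the triangle inequality for the first term, and the Burkholder and Doob inequalities for the second. The same holds when $(W_t,U_t)/t$ is frozen in $\mathcal D_{n,N}$.

On a complete block, the two frozen expressions differ by

$$\prec\ i^{11}\,\frac{i^5\,i^6}{i^{24}}+\frac{i^5\,i^{11/2}+i^6\,i^4}{i^{12}}=O(i^{-3/2}).$$

Each of the two incomplete blocks contributes $\prec i^{-1/2}$. Summing over $i\ge\lfloor n^{1/12}\rfloor$ gives $\prec n^{-1/24}$. ∎

For the next lemma, put $L=\log(N/m)$, $Z(s)=U_{me^s}/\sqrt{me^s}$, $Q=\int_0^L|Z|^2ds$ and $w=W_m/\sqrt m$. After a rotation, $Z_j=(\omega_j^2-1)^{1/2}X_j$, where the $X_j$ are independent stationary Ornstein–Uhlenbeck processes with drift $-X_j/2$ and unit diffusion coefficient. We omit from $X$ the coordinates with $\omega_j=1$.

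**Lemma 4.** *Let $\gamma>0$.*

*(a) Given $U$, $\mathcal D_{m,N}$ is $N(Q/2,Q)$. It is independent of $W_N$. Furthermore $\mathbb P(\mathcal D_{m,N}\le0)=\Psi(L)$, and (2) holds. The density of $\mathcal D_{m,N}$ satisfies $f(-x)=e^{-x}f(x)$ and, for $L$ bounded away from zero, $f(x)\le Ce^{x/2}\Psi(L)$.*

*(b) There are $c_*\in(0,1/2)$, $L_0$ and $C$ such that, for all twelfth powers $m$, all $L\ge L_0$ and all real $x$,*

$$L^{1/2}e^{\gamma L}\,\mathbb P(\mathcal D_{m,N}\le x\,|\,\mathcal H_m)\le C\exp(x/2+c_*|w|^2).$$

*As $N\to\infty$, the left side tends to $e^{x/2}\Upsilon(w,X(0))$, where $\Upsilon$ is a positive function that does not depend on $m$.*

**Proof.** (a) A covariance calculation gives the classical fact that $W_t-\int_0^tW_u\,du/u$, $t\le N$, is a Brownian motion independent of $W_N$. This proves the first two claims.

We use the change of drift that is standard for quadratic functionals of Ornstein–Uhlenbeck processes (see, for example, Bercu and Rouault, 2002). Let $\tilde{\mathbb P}$ give $X_j$ the drift $-\omega_jX_j/2$ and the same initial value. The formulas of Girsanov and Itô yield

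$$e^{-Q/8}\,d\mathbb P=e^{-\gamma L+Y}\,d\tilde{\mathbb P},\qquad Y=\sum_j\frac{\omega_j-1}4\{X_j(L)^2-X_j(0)^2\}. \tag{4}$$

Under $\tilde{\mathbb P}$, $X_j(L)$ given $X_j(0)$ is normal with mean $e^{-\omega_jL/2}X_j(0)$ and variance $(1-e^{-\omega_jL})/\omega_j$. Two Gaussian integrations then give

$$\mathbb E\exp\Big\{-\frac{\omega^2-1}8\int_0^LX_j^2\Big\}=M_L(\omega), \tag{5}$$

and the calculation is valid for every $\omega>0$.

Craig's (1991) formula states that $\Phi(-\sqrt Q/2)=\pi^{-1}\int_0^\infty e^{-Q(1+x^2)/8}(1+x^2)^{-1}dx$. Taking expectations and using (5) gives $\Psi(L)$. The integral is convex in $Q$, so Jensen's inequality gives the first part of (2). Laplace's method at $x=0$ gives the second, since $M_L(\omega)\le e^{-(\omega-1)L/4}$ and the total exponent is $-L\{\gamma+\kappa x^2/8+O(x^4)\}$.

Finally,

$$f(x)=e^{x/2}\,\mathbb E\big[(2\pi Q)^{-1/2}e^{-Q/8-x^2/(2Q)}\big]\le e^{x/2}f(0),\qquad f(0)=\frac1{2\pi}\int_0^\infty\mathbb Ee^{-Q(1+x^2)/8}dx.$$

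The ratio $f(0)/\Psi(L)$ is continuous in $L>0$, and tends to $1/2$ by Laplace's method.

(b) Put $\zeta=\int_0^Le^{-s/2}Z(s)\,ds$ and $v=Q-|\zeta|^2\ge0$. Given $U$, the covariance of $\mathcal D_{m,N}$ with $w$ is $\zeta$. Given $U$ and $\mathcal H_m$, its law is therefore $N(Q/2+w'\zeta,v)$. Completing the square and applying (4),

$$\mathbb P(\mathcal D_{m,N}\le x|\mathcal H_m)=e^{x/2-\gamma L}\,\tilde{\mathbb E}\big[e^{Y-|\zeta|^2/8-w'\zeta/2}\chi\big],\qquad \chi=\int_0^\infty e^{-y/2}\varphi_v\big(x-y-w'\zeta-\tfrac12|\zeta|^2\big)dy,$$

where $w$ and $X(0)$ are held fixed in $\tilde{\mathbb E}$. We have $\chi\le\min(1,v^{-1/2})$. For $\epsilon>0$ we also have

$$-|\zeta|^2/8-w'\zeta/2\le\epsilon|\zeta|^2+c_*|w|^2,\qquad c_*=(2+16\epsilon)^{-1}.$$

By the Cauchy–Schwarz inequality it suffices to show that, for some $p>2$ and $\epsilon>0$, uniformly in $X(0)$ and $L\ge L_0$,

$$\tilde{\mathbb E}e^{p(Y+\epsilon|\zeta|^2)}\le C,\qquad \tilde{\mathbb E}\min(1,v^{-1})\le C/L. \tag{6}$$

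Write $X_j(s)=e^{-\omega_js/2}X_j(0)+X_j^0(s)$, and let $\zeta^0$ and $v^0$ be the functionals of $X^0$. Then

$$X_j(L)^2\le(1+\epsilon)X_j^0(L)^2+(1+\epsilon^{-1})e^{-L}X_j(0)^2,\qquad |\zeta|^2\le2|\zeta^0|^2+C|X(0)|^2 .$$

For small $\epsilon$ and then large $L_0$, the terms in $X(0)$ are absorbed by the negative terms of $Y$. The variables $X_j^0(L)$ and $\zeta^0$ are centred Gaussian, with variances at most $1/\omega_j$ and $C$. Since $2\cdot(\omega_j-1)/4<\omega_j/2$, Hölder's inequality gives the first bound in (6) for $p$ near 2 and $\epsilon$ small.

For the second bound, note that $v$ is a nonnegative quadratic form in the path. A shift cannot increase the centred Gaussian measure of a symmetric convex set (Anderson, 1955). Thus $\tilde{\mathbb P}(v\le\kappa L/2)\le\tilde{\mathbb P}(v^0\le\kappa L/2)$. This is $O(1/L)$, because $v^0$ has mean $\kappa L+O(1)$ and variance $O(L)$. So (6) holds.

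As $L\to\infty$ under $\tilde{\mathbb P}$, the pair $(Y,\zeta)$ converges in law and $v/L\to\kappa$ in probability. Hence $\sqrt L\,\chi\to\sqrt{2/(\pi\kappa)}$ in probability. The bounds (6) give uniform integrability, and so the stated limit. ∎

### A.2 Theorems 1 and 2

**Proof.** Let $\xi$ be either zero or an independent standard exponential variable, so that $\mathbb Ee^{\xi/2}$ is 1 or 2. In the second case,

$$\mathbb P(D_{n,N}\le\xi)=\mathbb E\min(1,e^{-D_{n,N}})=\min_\phi\mathrm{err}_{\theta_0}(\phi),$$

and the minimum is attained at $\phi=\mathbf 1\{D_{n,N}\le0\}$. Both theorems therefore concern $\mathbb P(D_{n,N}\le\xi)$. By Lemma 4(a), $\mathbb P(\mathcal D_{n,N}\le\xi)=\mathbb Ee^{\xi/2}\,\Psi(\log(N/n))$. Write $\varrho_N=N^{-\gamma}(\log N)^{-1/2}$.

*Failures of the coupling.* Take a large integer $l$ with $n\le l\le N$. Set $m_0=l$ and $m_{j+1}=m_j^{12}$, and define

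$$F_j=\{\Lambda_{m_j}\ge c\Lambda^*_{m_j}\},\qquad E_j=F_j\cap\Big\{\max_{m_j\le t\le m_{j+1}}|D_{m_j,t}-\mathcal D_{m_j,t}|\le m_j^{-\delta}\Big\},\qquad E=\bigcap_{j\ge0}E_j .$$

Then $E_j\in\mathcal H_{m_{j+1}}$. After reducing $\delta$, Lemma 3 gives $\mathbb P(E_j^c)=O(m_j^{-\infty})$. On $E$ we have $|D_{l,N}-\mathcal D_{l,N}|\le2l^{-\delta}$. We claim that each of

$$\mathbb P(E^c,\ D_{n,N}\le\xi),\qquad \mathbb P(E^c,\ \mathcal D_{l,N}\le\xi),\qquad \mathbb P(E^c,\ F_0,\ D_{n,l}+\mathcal D_{l,N}\le\xi) \tag{7}$$

is $O(l^{-\infty})\varrho_N$, uniformly in $n$ and $N$. For the third we take $l$ to be a twelfth power.

Split each event according to the last $j$ for which $E_j$ fails, which exists by the Borel–Cantelli lemma. It suffices to bound the $j$th piece by $O(m_j^{-\infty})\varrho_N$. Put $m=m_{j+1}$. If $m^2>N$, then $m_j>N^{1/24}$, and $\mathbb P(E_j^c)$ is already small enough.

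Suppose that $m^2\le N$, and let $w=W_m/\sqrt m$. The $j$th piece lies in $E_j^c\cap\{\mathcal Y+\mathcal D_{m,N}\le\xi+1\}$ for an $\mathcal H_m$-measurable $\mathcal Y\in(-\infty,\infty]$ that satisfies

$$\mathbb Ee^{-\mathcal Y+c_*|w|^2}\le Cm^{k/2}. \tag{8}$$

The three choices of $\mathcal Y$ are as follows. Note that $e^{c_*|w|^2}\le m^{k/2}\Lambda_m^*$.

- For the first event, take $\mathcal Y=D_{n,m}$ on $F_{j+1}$ and $\infty$ elsewhere. The variable $e^{-D_{n,m}}\Lambda_m$ is a likelihood ratio with respect to $\mathbb P$, so it has mean one. This gives (8).
- For the second, take $\mathcal Y=\mathcal D_{l,m}$. By Lemma 4(a) it is independent of $w$, and $\mathbb Ee^{-\mathcal Y}=1$.
- For the third, take $\mathcal Y=D_{n,l}+\mathcal D_{l,m}$ on $F_0$ and $\infty$ elsewhere. By Itô's formula, $e^{-\mathcal D_{l,m}}\Lambda_m^*/\Lambda_l^*$ is the stochastic exponential of $\int_l^mt^{-1}(W_t+U_t)'dW_t$. Its mean given $\mathcal H_l$ is at most one, so $\mathbb E[e^{-\mathcal Y}\Lambda_m^*]\le c^{-1}\mathbb E[e^{-D_{n,l}}\Lambda_l]=c^{-1}$.

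Since $\log(N/m)\ge\frac12\log N$, Lemma 4(b) bounds the probability of the piece by

$$Cm^\gamma\varrho_N\,\mathbb E\big[\mathbf 1_{E_j^c}\,e^{-\mathcal Y/2+c_*|w|^2}\big]\le Cm^{\gamma+k/4}\varrho_N\,\mathbb E\big[\mathbf 1_{E_j^c}\,e^{c_*|w|^2}\big]^{1/2},$$

where we used the Cauchy–Schwarz inequality and (8). The vector $w$ is standard normal and $c_*<1/2$. Hölder's inequality therefore makes the last factor $O(m_j^{-\infty})$. This proves the claim.

*Part (i).* Take $l=n$ and $L=\log(N/n)$. The first two bounds in (7) give

$$|\mathbb P(D_{n,N}\le\xi)-\mathbb P(\mathcal D_{n,N}\le\xi)|\le\mathbb P(|\mathcal D_{n,N}-\xi|\le2n^{-\delta})+O(n^{-\infty})\varrho_N .$$

The first term is $O(n^{-\delta})\Psi(L)$ by the density bound in Lemma 4(a). For the second, (2) gives $\varrho_N\le C\Psi(\log N)\le C\Psi(L)$.

*Part (ii).* Fix $n$, and let $l$ be a large twelfth power. Put

$$p_\pm=\mathbb P(F_0,\ D_{n,l}+\mathcal D_{l,N}\le\xi\pm2l^{-\delta}).$$

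The first and third bounds in (7) give

$$p_--O(l^{-\infty})\varrho_N\le\mathbb P(D_{n,N}\le\xi)\le p_++O(l^{-\infty})\varrho_N .$$

Apply Lemma 4(b) with $m=l$. By dominated convergence, as $N\to\infty$,

$$p_\pm/\varrho_N\to e^{\pm l^{-\delta}}k_l\,\mathbb Ee^{\xi/2},\qquad k_l=l^\gamma\,\mathbb E\big[\mathbf 1_{F_0}e^{-D_{n,l}/2}\Upsilon(w,X(0))\big]<\infty.$$

The dominating variable is integrable by the same Cauchy–Schwarz argument. Letting $l\to\infty$ shows that the upper and lower limits of $\mathbb P(D_{n,N}\le\xi)/\varrho_N$ are finite and equal. Their value is $c_n\mathbb Ee^{\xi/2}$, where $c_n=\lim k_l$.

It remains to show that $c_n>0$. Lemma 3, Lemma 4(a) and the ergodic theorem for $Z$ give

$$D_{n,l}/\log l\to\tfrac12(\operatorname{tr}V-k)\quad\text{in probability}. \tag{9}$$

The positive variable $\Upsilon(w,X(0))$ has a law that does not depend on $l$. Hence $k_l\ge l^{-C}$ for large $l$, which exceeds the error $O(l^{-\infty})$. ∎

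### A.3 Theorem 3

**Proof.** The density of $G$ with respect to $P$ on $\mathcal F_N$ is $e^{-D_{0,N}}$. This is a nonnegative $P$-martingale, so $D_{0,N}$ converges to some $D_{0,\infty}\in(-\infty,\infty]$, $P_{\theta_0}$-almost surely for almost every $\theta_0$. If $\gamma(\theta_0)>0$, the limit is infinite by (9). If $\gamma(\theta_0)=0$, then $U=0$, and the limit is finite by Lemma 3.

The total variation distance between the two conditional laws on $\mathcal F_N$ is $1-\mathbb E_P[\min(1,e^{-D_{n,N}})|\mathcal F_n]$. Letting $N\to\infty$ gives the distance over the whole future. As $n\to\infty$, $\min(1,e^{-D_{n,\infty}})$ tends to $\mathbf 1\{D_{0,\infty}<\infty\}$. If uniformly bounded variables $Y_n$ converge almost surely to $Y$, then $\mathbb E[Y_n|\mathcal F_n]\to\mathbb E[Y|\mathcal F_\infty]$ almost surely (Blackwell and Dubins, 1962). The result follows. ∎

### A.4 Theorem 4

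**Proof.** Here let $L=\log(N/n)$. By Lemma 3, $\Delta_{n,N}$ is w.o.p. within $n^{-\delta}$ of $\Delta=\mathcal D^{(2)}_{n,N}-\mathcal D^{(1)}_{n,N}$. Write $Z^{(i)}=A_iX$, where $X$ has $2k$ independent Ornstein–Uhlenbeck coordinates. As in Lemma 4(a),

$$\Delta\,|\,X\sim N\Big(\frac12\int_0^LX'RX,\ \int_0^LX'TX\Big).$$

Since $\operatorname{tr}R>0$, we have $T\ne0$, so the variance is almost surely positive. The ratio of the mean to the standard deviation tends to zero as $L\downarrow0$. This proves (i).

For (ii), $\Omega(s)$ is positive definite on a bounded open interval containing zero. Let $s_+$ be its right endpoint. On this interval, diagonalizing $\Omega(s)$ and applying (5) gives

$$L^{-1}\log\mathbb Ee^{-s\Delta}\to\lambda(s):=-\tfrac14\operatorname{tr}\{\Omega(s)^{1/2}-I\}.$$

The function $\lambda$ is convex and analytic, and $\lambda'(0)=-\frac12\operatorname{tr}R<0$. Since $s\,d\Omega/ds=\Omega-I-4s^2T$,

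$$\lambda'(s)\ge(8s)^{-1}\operatorname{tr}(\Omega^{-1/2}-\Omega^{1/2})\to\infty\quad\text{as }s\uparrow s_+ .$$

So $\lambda$ has a unique minimizer $s_*\in(0,s_+)$, with $\lambda(s_*)=-\gamma_{12}<0$. Markov's inequality gives $\mathbb P(\Delta\le1)\le e^{-\gamma_{12}L+o(L)}$.

For the lower bound, take $s\in(s_*,s_+)$ and tilt the law by $e^{-s\Delta}$. Because $\lambda$ is differentiable at $s$, the tilted law has $-\Delta/L\to\lambda'(s)>0$ in probability. Hence

$$\mathbb P(\Delta\le-1)\ge\exp[L\{\lambda(s)-s\lambda'(s)\}-o(L)].$$

Now let $s\downarrow s_*$. The coupling fails with probability $O(n^{-\infty})$, which is negligible because $L=O(\log n)$. ∎

### A.5 The assumptions in the two examples

#### A.5.1 INAR(1)

Let $\rho$ be the thinning probability, $\lambda$ the arrival rate, and $\mu=\lambda/(1-\rho)$. Represent $y_t$ as the size of a population with Poisson arrivals and geometric lifetimes, with $e_t$ generating the cohort that arrives at time $t$. The number of survivors aged at least $m$ is Poisson with mean $\mu\rho^m$. So polynomially bounded functions of $(y_t,\dots,y_{t-3})$ are regular, uniformly on $\Theta$.

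The transition probability from $x$ to $y$ is a sum of positive terms whose logarithms have derivatives $O(1+x+y)$. We may therefore take $K_t=C(1+y_{t-1}+y_t)^4$. Also $|\ell_t(\theta)-\ell_t(\theta_0)|\le C(1+y_{t-1}+y_t)$, which has exponential moments. The conditional mean $\rho x+\lambda$ identifies $\theta$ and shows that $\mathcal I$ is nonsingular. This gives Assumption 1.

For Assumption 2, $\psi_t$ has components $y_t-\mu$ and $(y_t-\mu)(y_{t-j}-\mu)-\mu\rho^j$, for $j=1,2,3$. The map $b=\mu(1,\rho,\rho^2,\rho^3)'$ is injective with full rank. The joint cumulants of the process are $\mu\rho^{\max t_i-\min t_i}$, so $\Sigma(\theta)$ is smooth.

Suppose that a centred, polynomially bounded function of $(y_t,\dots,y_{t-3})$ has zero long-run variance. The decomposition of Lemma 1(a), taken in the filtration of the data, writes it as $\beta_{t-1}-\beta_t$ with $\beta_t$ a function of $(y_t,y_{t-1},y_{t-2})$. Every finite path has positive probability. The function therefore sums to zero along every path that begins and ends with three zeros. For a linear combination of the components of $\psi_t$, this sum is a polynomial in the path values, and it vanishes identically only for the zero combination. Thus $\Sigma$ is positive definite.

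If $\gamma=0$, the same argument applies to $H\psi_t-\mathcal I^{-1}s_t$. The score of the path $(0,0,0,x,1,0,0,0)$ would then be a polynomial in $x$. But that score is an affine function of $x$ plus $x\nabla u/(1+xu)$, where $u=\rho/\{(1-\rho)\lambda\}$. Hence $\gamma>0$.

#### A.5.2 MA(2)

Let $y_t=\sigma(e_t+\theta_1e_{t-1}+\theta_2e_{t-2})$, with standard normal $e_t$ and $\Theta=[0,0.99]^2\times[0.1,3]$. On $\Theta$ the coefficients $\pi_j$ of $(1+\theta_1z+\theta_2z^2)^{-1}$, and their derivatives, decay geometrically and uniformly. Under $P_\theta$,

$$\hat e_t:=\sum_{j=0}^{t-1}\pi_jy_{t-j}=\sigma\{e_t+x_t'(e_0,e_{-1})'\},\qquad x_t=(\theta_1\pi_{t-1}+\theta_2\pi_{t-2},\ \theta_2\pi_{t-1})',$$

with $\pi_{-1}=0$. This is a Gaussian regression on $(e_0,e_{-1})$. Put $\Gamma_t=I+\sum_{j<t}x_jx_j'$. Given the past, $\hat e_t$ is normal with mean $x_t'\Gamma_t^{-1}\sum_{j<t}x_j\hat e_j$ and variance $\sigma^2(1+x_t'\Gamma_t^{-1}x_t)$.

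It follows that $\ell_t$ and its derivatives are geometrically close in every $L^q$ to those of

$$\ell_t^\circ=-\tfrac12\log(2\pi\sigma^2)-\frac1{2\sigma^2}\Big(\sum_{j\ge0}\pi_jy_{t-j}\Big)^2 .$$

They are bounded by $K_t=C(1+\sum_{j\ge0}\rho^jy_{t-j}^2)$ for some $\rho<1$. This sequence is regular and has an exponential moment.

The spectral density $f$ determines its invertible factor $A(z)=\sigma(1+\theta_1z+\theta_2z^2)$. This gives identification, and the injectivity of $b$ for $l\ge2$. If a directional derivative of $f$ vanishes, then $\dot A/A$ has zero real part on the unit circle. It is analytic in the disc and real at zero, so $\dot A=0$. Thus $B$ and $\mathcal I$ have full rank.

Finally, $\psi_t$ has components $y_ty_{t-j}-\mathbb E_\theta y_ty_{t-j}$, which are finitely dependent. Bartlett's formula gives $v'\Sigma v=\pi^{-1}\int_{-\pi}^\pi(\sum_jv_j\cos jx)^2f(x)^2dx$. This is polynomial in $\theta$ and positive for $v\ne0$. Both assumptions therefore hold at every interior $\theta_0$.
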